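\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\qed}{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}
\newenvironment{proof}{\par\addvspace{\medskipamount}\noindent{\it Proof}.}{\qed}
\newcommand{\proofof}[1]{\par\bigskip\noindent{\bf Proof of #1}\\}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cP}{{\cal P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The face-lift of a Markovian constrained BSDE\\ and the conformal class of the volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we determine the terminal jump of the constrained BSDEs that describe combined regular and singular stochastic control problems. We treat time-homogeneous Markovian models with bounded Lipschitz data, uniformly elliptic volatility and a singular control whose cost is nonnegative but may vanish. The jump is usually described by a face-lift built from the terminal reward and the gradient constraint alone. We give a formula for the face-lift and show that it also depends on the volatility, exactly through its conformal class: two volatilities yield the same face-lift for all data if and only if their covariance matrices are pointwise proportional. In dimension $d\ge3$, this dependence already occurs for control directions arbitrarily close to a constant. For costless motion along a family of linear flows in dimension $d\ge4$, we compute the face-lift. At a critical ratio of the eigenvalues, it changes from a constant to the value of an optimal stopping problem.
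\end{abstract}

\section{Introduction}

We consider the behavior near the final time of the control problem
\begin{equation}\label{problem}
\sup_{\alpha,\beta}\E\left[\int_0^T f(X^{\alpha,\beta}_t,\alpha_t)dt+\int_0^T g(X^{\alpha,\beta}_t,\alpha_t)d\beta_t+h(X^{\alpha,\beta}_T)\right],
\end{equation}
in which a regular control $\alpha$ and a componentwise nondecreasing singular control $\beta$ act on the state through
\begin{equation}\label{dyn}
dX^{\alpha,\beta}_t=\mu(X^{\alpha,\beta}_t,\alpha_t)dt+\nu(X^{\alpha,\beta}_t,\alpha_t)d\beta_t+\sigma(X^{\alpha,\beta}_t)dW_t .
\end{equation}
Bouchard, Cheridito and Hu \cite{BCH} represent such problems by the minimal supersolution $(Y,Z,K)$ of a BSDE with a constraint on $Z$. For constrained BSDEs we refer to \cite{CKS,Peng}, and for a related representation to \cite{EMP}. Since the singular control can act arbitrarily fast, $Y_{T-}$ can exceed $h(X_T)$. The function $\hat h$ with $Y_{T-}=\hat h(X_T)$ is called the face-lift of $h$.

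The face-lift was introduced in \cite{BCS} for superhedging under portfolio constraints; see also \cite{CEK}. If the gradient is confined to a bounded convex set that does not depend on the state, it is shown in \cite{BEM} that $\hat h(x)=\sup_y\{h(x+y)-\delta(y)\}$, where $\delta$ is the support function of the set. For state-dependent gradient constraints, the viscosity approach leads to a first-order obstacle problem, which identifies $\hat h$ if it satisfies a comparison principle; see e.g.\ \cite[Section 4.3]{Pham}. In \cite{BCH}, where $\nu$ and $g$ depend on the state and $g$ may vanish, $\hat h$ is described as the smallest majorant of $h$ obeying the constraint. All these descriptions involve only $h$, $\nu$ and $g$. They reflect the idea that the noise has no time to act during a jump.

In this paper we ask what the face-lift remembers of the noise. We assume that the data are bounded and Lipschitz, that $\Sigma=\sigma\sigma^\top$ is uniformly elliptic and that $g\le0$. Path-dependent models are not treated. We first show that $\hat h$ is the infimum of all bounded lower semicontinuous majorants $\phi$ of $h$ that obey the constraint {\it and for which $\tr(\Sigma D^2\phi)$ is bounded from above}. No comparison principle for the constraint is needed.

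Our main result says how much of $\sigma$ survives in this formula: two volatilities give the same face-lift for all data if and only if $\Sigma'(x)=c(x)\Sigma(x)$ for a scalar function $c$. In every other case, there are smooth compactly supported $\nu$ and $h$, with $g=0$, such that on an open set one face-lift equals $\min h=0$ and the other equals $\max h=1$. So the conclusion of \cite[Proposition 2.5]{BCH} cannot hold in general for any formula that involves only $h$, $\nu$ and $g$. In our setting, it holds for the formula above.

In addition, we study costless motion in both directions along a single vector field. If the field is $C^2_b$ and bounded away from zero, the volatility plays no role for $d=2$. For $d\ge3$, it can matter even if the field is arbitrarily close to a constant. Our last result computes the face-lift for a family of linear flows. There, the controller can contract the state, let the noise act for a very short time and expand again. Above a critical parameter, the face-lift is the value of a Brownian optimal stopping problem with infinite horizon.

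The closest earlier result we know is due to Cvitani\'c, Pham and Touzi \cite{CPT}. In their model, a non-traded factor can make the volatility arbitrarily large, and the superhedging price becomes a concave envelope. We borrow their observation that a supersolution which is constant in one direction satisfies a whole family of inequalities in the other variables. In our case the volatility is bounded, and may be constant. Second-order face-lifts also arise under gamma constraints \cite{CST}, but there the constraint itself is of second order. The building block of our examples is the classical function with bounded Laplacian and large Hessian; see \cite{dLM} and \cite[Problem 4.9]{GT}.

Section \ref{sec:results} contains the setting and the statements, and Section \ref{sec:proofs} the proofs.

\section{Results}\label{sec:results}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration, and let $A$ be a nonempty compact subset of a Euclidean space. We write $\|\cdot\|$ for the supremum norm and $\nu_1,\dots,\nu_l$ for the columns of $\nu$. The following is assumed throughout.

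\begin{assumption}\label{ass}\rm $\mbox{}$
\begin{enumerate}
\item[(i)] $\sigma\colon\R^d\to\R^{d\times d}$ is bounded and Lipschitz, and $\Sigma:=\sigma\sigma^\top\ge\lambda I$ for a constant $\lambda>0$.
\item[(ii)] $\eta\colon\R^d\to\R^d$ and $h\colon\R^d\to\R$ are bounded and Lipschitz.
\item[(iii)] $(\mu,\nu,f,g)\colon\R^d\times A\to\R^d\times\R^{d\times l}\times\R\times\R^l$ is bounded, continuous, and Lipschitz in $x$ uniformly in $a$.
\item[(iv)] $g_i\le0$ for $i=1,\dots,l$.
\end{enumerate}
\end{assumption}

Let $X$ solve $dX_t=\eta(X_t)dt+\sigma(X_t)dW_t$ with $X_0=x$, and set
$$
p(x,z):=\sup_{a\in A}\{f(x,a)+z\sigma^{-1}(x)(\mu(x,a)-\eta(x))\},
$$
$$
q_i(x,z):=\sup_{a\in A}\{g_i(x,a)+z\sigma^{-1}(x)\nu_i(x,a)\}.
$$
The constrained BSDE associated with \eqref{problem}--\eqref{dyn} in \cite{BCH} is
\begin{equation}\label{cBSDE}
Y_t=h(X_T)+\int_t^Tp(X_s,Z_s)ds+K_T-K_t-\int_t^TZ_sdW_s,\qquad q(X_t,Z_t)\in\R^l_- .
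\end{equation}
A supersolution is a triplet $(Y,Z,K)$ satisfying \eqref{cBSDE}, with the constraint holding $dt\times d\mathbb P$-a.e. Here $Y$ and $K$ are RCLL and adapted, $K$ is nondecreasing with $K_0=0$, $Z$ is predictable, and $\E[\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt+K_T^2]<\infty$. By (iv), one obtains a supersolution from $Z=0$ and $Y_t=\|h\|+(T-t)\|f\|$ for $t<T$. So by \cite[Theorem 4.2]{Peng}, there is one with minimal $Y$. From now on it is denoted by $(Y,Z,K)$, and $u(T,x):=Y_0$. We work directly with \eqref{cBSDE} and use the control problem only for interpretation.

For $\xi\in\R^d$, put
$$
G_i(x,\xi):=q_i(x,\xi^\top\sigma(x))=\sup_{a\in A}\{g_i(x,a)+\xi\cdot\nu_i(x,a)\},\qquad G:=\max_iG_i,
$$
and let $\cL:=\frac12\tr(\Sigma D^2)$. Note that $G$ does not involve $\sigma$. A $C^2$ function $\psi$ is called a test function for a lower semicontinuous function $\phi$ at $x$ if $\phi-\psi$ has a local minimum at $x$. Differential inequalities for $\phi$ are meant in the viscosity sense: they are required at each point for all test functions at that point.

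Let $\cP^\sigma$ be the set of bounded lower semicontinuous functions $\phi\colon\R^d\to\R$ such that
\begin{equation}\label{class}
G(x,D\phi)\le0\quad\mbox{and}\quad\cL\phi\le C
\end{equation}
for some constant $C\ge0$, which may depend on $\phi$. It contains the constants. We define
\begin{equation}\label{facelift}
\hat h^\sigma(x):=\inf\{\phi(x):\phi\in\cP^\sigma,\ \phi\ge h\}.
\end{equation}

\begin{theorem}\label{thm:formula}
One has $\lim_{t\downarrow0}u(t,x)=\hat h^\sigma(x)$ for all $x\in\R^d$, and $Y_{T-}=\hat h^\sigma(X_T)$ a.s.

If $h$ is replaced by $\hat h^\sigma$ in \eqref{cBSDE}, the resulting BSDE has a minimal supersolution that equals $(Y,Z,K)$ on $[0,T)$ and does not jump at $T$. Every Borel function with this property equals $\hat h^\sigma$ Lebesgue-a.e.
\end{theorem}

In particular, the face-lift does not depend on $\eta$, $\mu$ or $f$. We compare it with the best reward of a noiseless jump,
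$$
h_0(x):=\sup\left\{h(x_S)+\int_0^Sg_{i_s}(x_s,a_s)ds\right\},\qquad \dot x_s=\nu_{i_s}(x_s,a_s),\quad x_0=x,
$$
where the supremum is over $S\ge0$ and piecewise constant $(i_s,a_s)$ with values in $\{1,\dots,l\}\times A$. The next statement recovers the expected formula when costs are bounded away from zero.

\begin{proposition}\label{prop:strict}
The function $h_0$ is the smallest bounded lower semicontinuous $\phi\ge h$ with $G(x,D\phi)\le0$. In particular, $h_0\le\hat h^\sigma$. If $g_i\le-\delta$ for all $i$ and some $\delta>0$, then $h_0=\hat h^\sigma$.
\end{proposition}

Without such a bound, the second inequality in \eqref{class} matters. For a bounded Lipschitz vector field $v$ on $\R^d$, we call the case
$$
l=2,\qquad\nu=(v,-v),\qquad g=0
$$
{\it free motion along $v$}. The constraint then reads $v\cdot D\phi=0$. Let $\sigma'$ be a second volatility satisfying Assumption \ref{ass}(i), with corresponding $\Sigma'$ and $\cL'$. We say that $v$ {\it separates} $\sigma$ from $\sigma'$ if there is an $h\in C_c^\infty(\R^d)$ with $0\le h\le1$ such that, for free motion along $v$,
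$$
\hat h^\sigma=0\quad\mbox{and}\quad\hat h^{\sigma'}=1\quad\mbox{on a nonempty open set.}
$$
We can now state the main theorem.

\begin{theorem}\label{thm:conformal}
If $\Sigma'(x)$ is a multiple of $\Sigma(x)$ for every $x\in\R^d$, then $\hat h^\sigma=\hat h^{\sigma'}$ for all $\nu,g,h$ satisfying Assumption \ref{ass}. Otherwise, there exists a smooth compactly supported vector field that separates $\sigma$ from $\sigma'$.
\end{theorem}

So for $d=1$ the face-lift never depends on the volatility. Since $\sigma$ and $\sigma'$ can be exchanged, the theorem also shows that for $d\ge2$, more noise can lead to a smaller face-lift.

The separating fields constructed for Theorem \ref{thm:conformal} have zeros. The next result concerns fields without zeros.

\begin{theorem}\label{thm:regular} $\mbox{}$
\begin{enumerate}
\item[{\rm(i)}] Let $v\in C^2_b(\R^d;\R^d)$ satisfy $\inf|v|>0$. Assume that for every $x$, the quadratic forms $\Sigma(x)$ and $\Sigma'(x)$ are proportional on $v(x)^\perp$, as is automatic for $d=2$. Then, for free motion along $v$, $\hat h^\sigma=\hat h^{\sigma'}$ for all bounded Lipschitz $h$.
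\item[{\rm(ii)}] Let $d\ge3$, and let $\sigma,\sigma'$ be constant, with $\Sigma,\Sigma'$ not proportional on $e_1^\perp$. Then for all $k\ge1$ and $\eps>0$, there is a smooth field $v$ with $\|v-e_1\|_{C^k(\R^d)}\le\eps$ that separates $\sigma$ from $\sigma'$.
\end{enumerate}
\end{theorem}

Finally, we compute \eqref{facelift} in an analytic example. Let $d\ge4$ and $\gamma>1$, write $x=(y,z)\in\R^{d-1}\times\R$, and consider
\begin{equation}\label{linear}
v(y,z)=\frac{(\gamma y,z)}{\sqrt{1+|y|^2+z^2}},\qquad\sigma=\begin{pmatrix}\sigma_0&0\\0&1\end{pmatrix}
\end{equation}
for a constant invertible matrix $\sigma_0$. The denominator only serves to make $v$ bounded. Let $h\ge0$ be Lipschitz with compact support in $\{z>0\}$, and define for $\omega\in\R^{d-1}$,
$$
H(\omega):=\sup_{z>0}h(z^\gamma\omega,z),\qquad R(\omega):=\sup_\tau\E H(\omega+\sigma_0\bar W_\tau),
$$
where $\bar W$ is a $(d-1)$-dimensional Brownian motion and $\tau$ runs through its finite stopping times.

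\begin{theorem}\label{thm:linear}
For $v$ and $\sigma$ as in \eqref{linear}, free motion along $v$ and $h$ as above,
$$
\hat h^\sigma(y,z)=\begin{cases}
\max h&\mbox{if }\ 1<\gamma\le\frac{d-1}{d-3},\\[1mm]
R(y/z^\gamma)1_{\{z>0\}}&\mbox{if }\ \gamma>\frac{d-1}{d-3}.
\end{cases}
$$
\end{theorem}

In this example, the smallest lower semicontinuous majorant obeying the constraint is $h_0=H(y/z^\gamma)1_{\{z>0\}}$. The smallest continuous one is $\max h$, because all orbits accumulate at the origin. If $h\not\equiv0$, then $H(\omega)=0<R(\omega)<\max h$ for large $|\omega|$. So above the critical value of $\gamma$, the face-lift is neither of the two.

\section{Proofs}\label{sec:proofs}

We first recall two known facts.

\medskip\noindent{\it Penalization.} Let $Y^j$, $j\ge0$, solve the standard BSDE with terminal value $h(X_T)$ and driver $p+j\sum_iq_i^+$. Then $Y^j_t\uparrow Y_t$ by \cite[Theorem 4.2]{Peng}. One has $Y^j_t=u^j(T-t,X_t)$ for a continuous viscosity solution $u^j$ of
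\begin{equation}\label{pde}
\partial_tu^j=\cL u^j+F(x,Du^j)+j\sum_iG_i(x,Du^j)^+,\qquad u^j(0,\cdot)=h,
\end{equation}
where $F(x,\xi):=\sup_a\{f(x,a)+\xi\cdot\mu(x,a)\}$; see \cite{PP} and \cite[Section 6.3]{Pham}. Since the driver at $z=0$ is bounded by $\|f\|$, one has $|u^j(t,\cdot)|\le\|h\|+t\|f\|$. Equation \eqref{pde} is an HJB equation with a compact control set and Lipschitz coefficients. Hence, on bounded time intervals, a bounded upper semicontinuous subsolution lies below a bounded lower semicontinuous supersolution if it does so at $t=0$; see \cite[Theorem 4.4.5]{Pham}.

\medskip\noindent{\it Monotonicity.} Let $\phi$ be bounded and lower semicontinuous on an open set, and let $v$ and $k$ be locally Lipschitz. Then, along solutions of $\dot x_s=v(x_s)$ in that set,
\begin{equation}\label{mono}
k+v\cdot D\phi\le0\quad\Longrightarrow\quad s\mapsto\phi(x_s)+\int_0^sk(x_r)dr\ \mbox{ is nonincreasing.}
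\end{equation}
This is the decrease principle of \cite[Chapter 4]{CLSW}, with the integral as an extra state variable.

\medskip
The following lemma shows that first-order terms can be added to or removed from the second inequality in \eqref{class}.

\begin{lemma}\label{lem:concave}
Let $\phi$ be bounded and lower semicontinuous with $G(x,D\phi)\le0$ and $\cL\phi\le C(1+|D\phi|)$. For all $\eps>0$ and $N\ge0$, there exist $\tilde\phi\in\cP^\sigma$ and $C'\ge0$ such that $\phi\le\tilde\phi\le\phi+\eps$ and $\cL\tilde\phi+N|D\tilde\phi|\le C'$.
\end{lemma}

\begin{proof}
We may assume that $0\le\phi\le M$. Choose $\delta>0$ with $\delta M^2\le2\eps$, and set $\theta(r):=\eps+(1-e^{-\delta r})/\delta$ and $\tilde\phi:=\theta(\phi)$. Then $\tilde\phi$ is lower semicontinuous and $\phi\le\tilde\phi\le\phi+\eps$. Up to an additive constant, every test function $\tilde\psi$ for $\tilde\phi$ at $x$ is locally of the form $\theta(\psi)$, where $\psi$ is a test function for $\phi$ with $\psi(x)=\phi(x)$. Put $\xi=D\psi(x)$ and $\tau=\theta'(\phi(x))\in(0,1]$. Since $g_i\le\tau g_i$, one has $G(x,\tau\xi)\le\tau G(x,\xi)\le0$. Moreover, $\theta''=-\delta\theta'$ gives
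$$
\cL\tilde\psi(x)+N|D\tilde\psi(x)|\le\tau\left(C+(C+N)|\xi|-\tfrac12\delta\lambda|\xi|^2\right),
$$
which is bounded from above uniformly in $\tau$ and $\xi$.
\end{proof}

\proofof{Theorem \ref{thm:formula}}
Let $\phi\in\cP^\sigma$ satisfy $\phi\ge h$, and take $\tilde\phi$ from Lemma \ref{lem:concave} with $N=\|\mu\|$. Then $\tilde\phi(x)+(C'+\|f\|)t$ is a supersolution of \eqref{pde} for every $j$. By comparison, it dominates $u=\sup_ju^j$. Since $\phi$ and $\eps$ are arbitrary,
\begin{equation}\label{upper}
\limsup_{t\downarrow0}u(t,x)\le\hat h^\sigma(x).
\end{equation}

For the converse, we construct elements of $\cP^\sigma$ from $u$. Let $h_\eps$ be a mollification of $h$ at scale $\eps\le1$. For a large constant $c$, independent of $\eps$, the function $h_\eps-c\eps-ct/\eps$ is a subsolution of \eqref{pde} for $j=0$ that starts below $h$. Choosing $\eps=\sqrt t$ gives
\begin{equation}\label{lower}
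u(t,\cdot)\ge h-2c\sqrt t,\qquad0\le t\le1.
\end{equation}
As an increasing limit of continuous functions, $u$ is lower semicontinuous. If $u-\psi$ has a strict local minimum at $(t,x)$ with $t>0$, then for large $j$, $u^j-\psi$ has local minima at points converging to $(t,x)$. Passing to the limit in the supersolution inequality for \eqref{pde}, we obtain
\begin{equation}\label{super}
G(x,Du)\le0\quad\mbox{and}\quad\cL u+F(x,Du)\le\partial_tu\qquad\mbox{for }t>0.
\end{equation}

Fix $s\in(0,1/2]$ and $k$ with $ks^2>2(\|h\|+\|f\|)$, and set
$$
\phi_s(x):=\min_{0\le t\le2s}\{u(t,x)+k(t-s)^2\}.
$$
This function is bounded and lower semicontinuous, and $h-2c\sqrt{2s}\le\phi_s\le u(s,\cdot)$ by \eqref{lower}. By the choice of $k$, the minimum is attained at some $t^*\in(0,2s)$. If $\psi$ is a test function for $\phi_s$ at $x$, then $\psi-k(t-s)^2$ is one for $u$ at $(t^*,x)$. So \eqref{super} yields
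$$
G(x,D\phi_s)\le0\quad\mbox{and}\quad\cL\phi_s\le2ks+\|f\|+\|\mu\||D\phi_s|.
$$
Lemma \ref{lem:concave}, applied to $\phi_s+2c\sqrt{2s}$, now shows that $\hat h^\sigma\le u(s,\cdot)+2c\sqrt{2s}$. Together with \eqref{upper}, this proves the pointwise convergence. In particular, $\hat h^\sigma$ is Borel.

By the two-sided Gaussian bounds of \cite{Aronson}, the variables $X_t$, $T/2\le t\le T$, have strictly positive densities that are dominated by one integrable function $\varrho$. Since $Y_t=u(T-t,X_t)$, one has for these $t$ and every bounded continuous $\varphi$,
$$
\E|Y_t-\hat h^\sigma(X_T)|\le\int|u(T-t,\cdot)-\hat h^\sigma|\varrho\,dx+2\int|\hat h^\sigma-\varphi|\varrho\,dx+\E|\varphi(X_t)-\varphi(X_T)|.
$$
The first and last terms vanish as $t\uparrow T$, and the middle one can be made arbitrarily small. Hence $Y_{T-}=\hat h^\sigma(X_T)$.

Replacing $(Y_T,K_T)$ by $(Y_{T-},K_{T-})$ therefore gives a supersolution with terminal value $\hat h^\sigma(X_T)$ and no jump at $T$. It is minimal, because any supersolution with this terminal value becomes one of \eqref{cBSDE} when $(\hat h^\sigma-h)(X_T)\ge0$ is added to $K_T$ and subtracted from $Y_T$. Finally, any Borel function $\tilde h$ with the stated property satisfies $\tilde h(X_T)=Y_{T-}$. Since $X_T$ has a positive density, $\tilde h=\hat h^\sigma$ a.e.
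\qed

\proofof{Proposition \ref{prop:strict}}
One has $h\le h_0\le\|h\|$, and $h_0$ is a supremum of continuous functions. By concatenation of controls, $h_0(x_s)+\int_0^sg_i(x_r,a)dr\le h_0(x_0)$ along $\dot x_s=\nu_i(x_s,a)$. This gives $G(x,Dh_0)\le0$, both in the viscosity sense and at points of differentiability. Minimality follows from \eqref{mono}.

If $g_i\le-\delta$, only $S\le2\|h\|/\delta$ matters in the definition of $h_0$. So $h_0$ is Lipschitz by Gronwall's lemma. Since $g$ and $\nu$ are Lipschitz, its mollification $\phi_\eps$ at scale $\eps$ satisfies $G(x,D\phi_\eps)\le c\eps$. For $\tau=\delta/(\delta+c\eps)$, it follows that
$$
G(x,\tau D\phi_\eps)\le\tau c\eps-(1-\tau)\delta=0.
$$
Thus $\tau\phi_\eps+\|\tau\phi_\eps-h_0\|$ is a majorant of $h$ in $\cP^\sigma$, and it converges to $h_0$ as $\eps\downarrow0$.
\qed

Next, we give a criterion for separation. It rests on a first integral of $v$ whose drift is bounded under $\sigma$, but unbounded on every orbit in an open set under $\sigma'$.

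Let $d\ge2$, let $J$ be an open interval and $Q=(-\rho,\rho)^{d-1}$, with points written as $y=(y_2,\dots,y_d)$. Let $w\in C^1(\R^d)$ be bounded, smooth on $J\times\R^{d-1}$, and such that $|Dw|\le1/2$. Set
$$
\pi(x):=(x_2,\dots,x_{d-1},x_d+w(x)),\qquad v_0:=e_1-\frac{\partial_1w}{1+\partial_dw}\,e_d,
$$
and $U:=\{x:x_1\in J,\ \pi(x)\in Q\}$. The map $x\mapsto(x_1,\pi(x))$ is a smooth diffeomorphism from $U$ onto $J\times Q$ that carries $v_0$ to $e_1$. We call $U\cap\pi^{-1}(y)$ the fibre over $y\in Q$.

\begin{lemma}\label{lem:sep}
Assume that
\begin{enumerate}
\item[{\rm(a)}] $w$ is a uniform limit of smooth functions $w^N$ with $\sup_N(\|Dw^N\|+\|\cL w^N\|)<\infty$;
\item[{\rm(b)}] $\cL'w$ is unbounded from above on every fibre.
\end{enumerate}
Then every bounded Lipschitz field of the form $v=\chi v_0$, where $\chi\colon\R^d\to\R$ is positive on $U$, separates $\sigma$ from $\sigma'$.
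\end{lemma}

\begin{proof}
Take a smooth $\vartheta\colon\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[\rho/4,\infty)$. The $C^1$ function $\phi_0:=\vartheta(x_d+w)$ satisfies $v\cdot D\phi_0=0$. It is the uniform limit of the smooth functions $\vartheta(x_d+w^N)$, whose images under $\cL$ are uniformly bounded by (a). Viscosity inequalities are stable under uniform limits, so $\phi_0\in\cP^\sigma$.

Fix $s\in J$. Choose $h\in C_c^\infty(\R^d)$ with $0\le h\le1$ and support in $\{x_d+w>\rho/4\}$, such that $h=1$ on the compact set
$$
\{x:x_1=s,\ \pi(x)\in\bar Q,\ x_d+w(x)\ge\rho/2\}.
$$
Then $h\le\phi_0$. So $\hat h^\sigma=0$ on the nonempty open set $U\cap\{x_d+w<0\}$.

Now let $\phi\in\cP^{\sigma'}$ satisfy $\phi\ge h$ and $\cL'\phi\le C$. By \eqref{mono}, applied to $\pm v$, $\phi$ is constant on fibres. So $\phi=\Phi\circ\pi$ on $U$ for a lower semicontinuous function $\Phi$ on $Q$. If $\Psi$ is a test function for $\Phi$ at $y$, then $\Psi\circ\pi$ is a test function for $\phi$ at every point $x$ of the fibre over $y$. Therefore, on this fibre,
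$$
\tfrac12\tr\left(D\pi(x)\Sigma'(x)D\pi(x)^\top D^2\Psi(y)\right)+\partial_{y_d}\Psi(y)\,\cL'w(x)\le C.
$$
The first term is bounded in $x$, so (b) forces $\partial_{y_d}\Psi(y)\le0$. By \eqref{mono}, $\Phi$ is nonincreasing in $y_d$. Since $\Phi\ge1$ for $y_d\ge\rho/2$, we get $\Phi\ge1$ on $Q$. As $1\in\cP^{\sigma'}$, this shows that $\hat h^{\sigma'}=1$ on $U$.
\end{proof}

To construct $w$, we use the following functions, on $\R^d$ or on $\R^{d-1}$. Fix a smooth cutoff $\zeta$ with values in $[0,1]$ and compact support in $\{|x|<2\}$, such that $\zeta=1$ on $\{|x|\le1\}$. For a symmetric matrix $B$ with Frobenius norm $|B|=1$, an integer $n\ge1$ and $r>0$, set
$$
V(x)=V_{B,n,r}(x):=\sum_{m=1}^n\zeta(2^mx/r)\,x^\top Bx.
$$
Then $V$ is supported in $\{|x|<r\}$. By scaling, there is a constant $c_0$, independent of $B,n,r$, such that
\begin{equation}\label{V1}
|V|\le c_0r^2,\quad|DV|\le c_0r,\quad|D^2V|\le c_0n,\quad\mbox{and}\quad D^2V=2nB\ \mbox{ on }\{|x|\le2^{-n}r\}.
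\end{equation}
If $\tr(SB)=0$, the operator $\tr(SD^2)$ annihilates the $m$-th summand outside the annulus $2^{-m}r<|x|<2^{1-m}r$. These annuli are disjoint. So we can choose $c_0$ such that also
\begin{equation}\label{V2}
|\tr(SD^2V)|\le c_0|S|\qquad\mbox{whenever }\tr(SB)=0.
\end{equation}
We will also need the finite grids
$$
\Lambda_{n,r}:=Q\cap\frac{r}{2^nd}\,\mathbb Z^{d-1}.
$$
Rounding coordinates towards zero and using $\sqrt{d-1}\le d/2$, one sees that every point of $Q$ is within distance $2^{-n-1}r$ of $\Lambda_{n,r}$.

\proofof{Theorem \ref{thm:conformal}}
If $\Sigma'(x)=c(x)\Sigma(x)$ for all $x$, then $c$ and $1/c$ are positive and bounded by Assumption \ref{ass}(i). So $\cP^\sigma=\cP^{\sigma'}$, and the face-lifts agree.

Otherwise $d\ge2$, and after a translation, $\Sigma'(0)$ is not a multiple of $\Sigma(0)$. For $\bar x$ near $0$, let $B_{\bar x}$ be the component of $\Sigma'(\bar x)$ that is orthogonal to $\Sigma(\bar x)$ in the trace inner product, normalized so that $|B_{\bar x}|=1$. By continuity, there are $\rho,b>0$ such that
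\begin{equation}\label{B}
\tr(\Sigma(\bar x)B_{\bar x})=0\quad\mbox{and}\quad\tr(\Sigma'(x)B_{\bar x})\ge b\qquad\mbox{for all }x,\bar x\in[-2\rho,2\rho]^d.
\end{equation}
Let $J=(0,\rho)$ and $J_n=(2^{-n}\rho,2^{1-n}\rho)$ for $n\ge1$.

Fix $n$. Modulo $3r\mathbb Z^{d-1}$, the grid $\Lambda_{n,r}$ splits into at most $(3\cdot2^nd)^{d-1}$ classes. This bound does not depend on $r$. So if $r=r_n$ is small enough, we can assign a number $s$ to each class in such a way that the intervals $[s-r,s+r]$ are disjoint and contained in $J_n$. We also require $nr\le1$ and $c_0r\le2^{-n-1}$. Let $\Gamma_n$ be the set of points $\bar x=(s,\bar y)$, where $\bar y\in\Lambda_{n,r}$ and $s$ is the number assigned to the class of $\bar y$. The balls of radius $r$ around these points are disjoint and lie in $J_n\times[-2\rho,2\rho]^{d-1}$. Define
$$
w_n(x):=\sum_{\bar x\in\Gamma_n}V_{B_{\bar x},n,r}(x-\bar x).
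$$
By \eqref{V1}, \eqref{V2}, \eqref{B} and the Lipschitz continuity of $\Sigma$,
$$
|w_n|\le2^{-n-1}r_n,\qquad|Dw_n|\le2^{-n-1},\qquad|\cL w_n|\le c(1+nr_n)\le2c,
$$
with $c$ independent of $n$. The $w_n$ have disjoint supports. So $w:=\sum_nw_n$ is bounded, $C^1$ on $\R^d$ and smooth on $\{x_1>0\}$, one has $|Dw|\le1/4$, and the partial sums verify (a).

To check (b), let $y\in Q$ and $n\ge1$. Pick $\bar x=(s,\bar y)\in\Gamma_n$ with $|y-\bar y|\le2^{-n-1}r_n$, and let $x$ be the point of the fibre over $y$ with $x_1=s$. Then $|x-(s,y)|=|w_n(x)|\le2^{-n-1}r_n$, and hence $|x-\bar x|\le2^{-n}r_n$. It follows from \eqref{V1} and \eqref{B} that
$$
\cL'w(x)=n\tr(\Sigma'(x)B_{\bar x})\ge nb.
$$

Finally, $U$ is bounded and $v_0$ is smooth on $U$. Take nonnegative $\chi_m\in C_c^\infty(U)$ such that the sets $\{\chi_m>0\}$ cover $U$, and $\eps_m>0$ with $\eps_m\|\chi_mv_0\|_{C^m}\le2^{-m}$. The field $v:=\sum_m\eps_m\chi_mv_0$ is smooth and compactly supported. By Lemma \ref{lem:sep}, it separates $\sigma$ from $\sigma'$.
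\qed

\proofof{Theorem \ref{thm:regular}}
(i) Let $\phi\in\cP^\sigma$ satisfy $\phi\ge h$. By \eqref{mono}, $\phi$ is invariant under the flow $\Theta_s$ of $v$. Let $\psi$ be a test function at $x$, and put $\xi=D\psi(x)$ and $M=D^2\psi(x)$. Below, $v$, $\Sigma$ and $\Sigma'$ are evaluated at $x$, and $c$ denotes constants that do not depend on $x$ or $\psi$. Since $s\mapsto\psi(\Theta_s(x))$ has a local maximum at $0$, one has $v^\top Mv\le c|\xi|$.

Set $b:=1/(v^\top(\Sigma')^{-1}v)$, $\ell:=b(\Sigma')^{-1}v$ and $P:=I-v\ell^\top$. These quantities are bounded uniformly in $x$. As $Pv=0$, the matrix $P^\top$ maps into $v^\perp$. So a direct computation and the hypothesis give
$$
\Sigma'-bvv^\top=P\Sigma'P^\top=\kappa P\Sigma P^\top\qquad\mbox{with }0<\kappa\le c.
$$
The map $\Xi(y):=\Theta_{-\ell\cdot(y-x)}(y)$ satisfies $\Xi(x)=x$, $D\Xi(x)=P$, $|D^2\Xi(x)|\le c$ and $\phi\circ\Xi=\phi$. Hence $\psi\circ\Xi$ is also a test function for $\phi$ at $x$, which gives $\tr(\Sigma P^\top MP)\le c(1+|\xi|)$. Therefore,
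$$
\tr(\Sigma'M)=\kappa\tr(\Sigma P^\top MP)+b\,v^\top Mv\le c(1+|\xi|).
$$
Lemma \ref{lem:concave} for $\sigma'$ yields $\hat h^{\sigma'}\le\phi$. So $\hat h^{\sigma'}\le\hat h^\sigma$, and equality follows by symmetry.

(ii) Let $S,S'$ be the lower right $(d-1)\times(d-1)$ blocks of $\Sigma,\Sigma'$. Choose a symmetric $B$ with $|B|=1$ and $\tr(SB)=0<\tr(S'B)$. Take $\rho=1$, $J=\R$ and $r_n=2^{-n-1}/c_0$. List the functions $V_{B,n,r_n}(\cdot-\bar y)$ on $\R^{d-1}$, for $n\ge1$ and $\bar y\in\Lambda_{n,r_n}$, as $V_1,V_2,\dots$ With a one-dimensional cutoff $\zeta$ as above, set
$$
w(x):=\sum_m\zeta\left(\frac{x_1-s_m}{L_m}\right)V_m(x_2,\dots,x_d).
$$
Here the $L_m\ge1$ are to be chosen, and the $s_m$ are then placed so that the intervals $[s_m-2L_m,s_m+2L_m]$ are disjoint. The sum is locally finite, so $w$ is smooth and bounded.

As $L_m\to\infty$, every partial derivative of the $m$-th term that involves $x_1$ tends to zero uniformly, while the others stay bounded. In view of $|DV_m|\le1/4$ and \eqref{V2}, we can therefore choose the $L_m$ so large that
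$$
|Dw|\le1/2,\qquad|\cL w|\le c_0|S|+1,\qquad\|v_0-e_1\|_{C^k}\le\eps.
$$
Then (a) holds with $w^N=w$. Given $y\in Q$ and $n\ge1$, pick $\bar y\in\Lambda_{n,r_n}$ within $2^{-n-1}r_n$ of $y$, and let $m$ be the corresponding index. As in the previous proof, the point $x$ of the fibre over $y$ with $x_1=s_m$ is within $2^{-n}r_n$ of $(s_m,\bar y)$. So $\cL'w(x)=n\tr(S'B)$, and (b) holds. Lemma \ref{lem:sep} applies to $v=v_0$.
\qed

In the last proof we use standard properties of superharmonic functions; see \cite{AG}. Recall that a bounded lower semicontinuous function is superharmonic in the classical sense if and only if it is so in the viscosity sense.

\proofof{Theorem \ref{thm:linear}}
The substitution $y\mapsto\sigma_0y$ preserves the constraint $(\gamma y,z)\cdot D\phi=0$. So we may assume that $\sigma=I$. Put
$$
m:=d-3,\qquad\kappa:=\frac{2}{\gamma-1}.
$$
Then $\gamma>\frac{d-1}{d-3}$ is equivalent to $\kappa<m$. For $z\ne0$, $\omega=y/|z|^\gamma$ and $\Psi\in C^2$,
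\begin{equation}\label{lap}
\Delta_x[\Psi(\omega)]=|z|^{-2\gamma}\Delta\Psi(\omega)+z^{-2}\left(\gamma^2\omega^\top D^2\Psi(\omega)\omega+\gamma(\gamma+1)\,\omega\cdot D\Psi(\omega)\right).
\end{equation}

Let $\phi\in\cP^\sigma$, with $\Delta\phi\le C$ and $C\ge0$. By \eqref{mono}, $\phi=\Phi_\pm(\omega)$ on $\{\pm z>0\}$ for bounded lower semicontinuous functions $\Phi_\pm$. If $\Psi$ is a test function for $\Phi_\pm$ at $\omega$, then the right side of \eqref{lap} is at most $C$ for every $z\neq0$. Letting $z\to0$ gives $\Delta\Psi(\omega)\le0$. So $\Phi_+$ and $\Phi_-$ are superharmonic on $\R^{d-1}$.

\medskip\noindent{\it The case $\kappa<m$.} The function $H$ is nonnegative, Lipschitz and compactly supported, and $R$ is its least superharmonic majorant; see \cite[Theorem 10.1.9]{Oks}. If $\phi\ge h$, then $\phi\ge0$ and $\Phi_+\ge H$. This shows that $\hat h^\sigma\ge R(\omega)1_{\{z>0\}}$.

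Conversely, $R$ is Lipschitz, harmonic off the support of $H$, and tends to $0$ at infinity. So $|D^iR(\omega)|=O(|\omega|^{-m-i})$ at infinity for $i=0,1,2$. Given $\eps>0$, let $R_\eps$ be a radial mollification with $\|R_\eps-R\|\le\eps$. It is superharmonic and equals $R$ outside a ball. Put $\langle\omega\rangle:=\sqrt{1+|\omega|^2}$ and $\Phi:=R_\eps+\eps\langle\omega\rangle^{-\kappa}$. Since $\kappa<m$,
$$
|D^i\Phi|\le c\langle\omega\rangle^{-\kappa-i}\quad(i=0,1,2),\qquad\Delta\Phi\le-\eps\kappa(m-\kappa)\langle\omega\rangle^{-\kappa-2},
$$
where $c$ may depend on $\eps$. We claim that the bounded lower semicontinuous function $\phi_\eps:=\Phi(\omega)1_{\{z>0\}}$ lies in $\cP^\sigma$.

On $\{z>0\}$, it is smooth and satisfies the constraint. With $r:=z^{\gamma-1}\langle\omega\rangle$, one has $z^{-2}\langle\omega\rangle^{-\kappa}=r^{-\kappa}$. So \eqref{lap} gives
$$
\Delta\phi_\eps\le r^{-\kappa}\left(c'-\eps\kappa(m-\kappa)r^{-2}\right),
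$$
which is bounded from above for $r\in(0,\infty)$. On $\{z<0\}$ there is nothing to check. Now let $\psi$ be a test function at a point $x=(y,0)$. For each direction $e=(e',e'')$ with $e'\ne0$, one has
$$
\phi_\eps(x+te)\le c\left(\frac{|te''|^\gamma}{|y+te'|}\right)^\kappa=O(t^2)\qquad\mbox{as }t\to0,
$$
also when $y=0$. Hence $D\psi(x)=0$. Since $\psi\le\psi(x)$ near $x$ in the half-space $\{z\le0\}$, it follows that $D^2\psi(x)\le0$. This proves the claim. As $h\le\phi_\eps+\eps\le R(\omega)1_{\{z>0\}}+3\eps$, the formula follows.

\medskip\noindent{\it The case $\kappa\ge m$.} It suffices to show that every $\phi\in\cP^\sigma$ is constant. Let $\varrho$ be a smooth radial probability density supported in $\{1<|y|<2\}$, and set
$$
P(z):=\int\phi(y,z)\varrho(y)dy.
$$
Since $\phi-C|x|^2/(2d)$ is superharmonic, $\Delta\phi\le C$ holds in the sense of distributions. Hence so does $P''\le C':=C+\|\phi\|\int|\Delta\varrho|dy$. For $\pm z>0$, one has $P(z)=\int\Phi_\pm(y/|z|^\gamma)\varrho(y)dy$, and a change of variables shows that $P$ is continuous there. So on $\R\setminus\{0\}$, $P$ agrees with a continuous function $\tilde P$ on $\R$ for which $\tilde P(z)-C'z^2/2$ is concave.

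The spherical means of a bounded superharmonic function on $\R^{d-1}$ tend to its infimum as the radius grows. Thus $P(0\pm)=\inf\Phi_\pm$, and the two infima agree. Subtracting a constant, we may assume that both are $0$. Then $\tilde P\ge0$ and $\tilde P(0)=0$, and concavity gives
\begin{equation}\label{quad}
0\le P(z)\le P(z)+P(-z)\le C'z^2,\qquad z\ne0.
\end{equation}

Suppose that $\Phi_+\not\equiv0$. By the minimum principle, $c_1:=\min_{|\omega|=1}\Phi_+>0$. We derive a lower bound on $\Phi_+$ that contradicts \eqref{quad}. For $0<\theta\le\kappa$ and $\tau>0$, set
$$
b(\theta,\tau):=\gamma\theta(\gamma\theta-1)-\theta(m-\theta)\tau^{-2}.
$$
Assume that $c,L>0$ satisfy
\begin{equation}\label{barrier}
\Phi_+\ge cL^{-\theta}\ \mbox{ on }\{|\omega|=L\}\qquad\mbox{and}\qquad cL^{\kappa-\theta}\tau^{-\kappa}b(\theta,\tau)>C.
\end{equation}
Then $\Phi_+\ge c|\omega|^{-\theta}$ on $\{|\omega|\ge L\}$. Indeed, otherwise $\Phi_+-c|\omega|^{-\theta}$ attains a negative minimum over this set at some $\omega$ with $|\omega|>L$, because $\Phi_+\ge0$. So $c|\cdot|^{-\theta}$ is a test function at $\omega$. For $z>0$ with $|\omega|z^{\gamma-1}=\tau$, the right side of \eqref{lap} equals $c|\omega|^{\kappa-\theta}\tau^{-\kappa}b(\theta,\tau)$. This exceeds $C$, which is impossible.

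We apply this twice. First take $L=1$ and $c=c_1$. Since $b(m,\tau)=\gamma m(\gamma m-1)>0$, condition \eqref{barrier} holds for $\theta=m$ and some small $\tau$. By continuity, it then holds for some positive $\theta_1<m\le\kappa$. So $\Phi_+\ge c_1|\omega|^{-\theta_1}$ for $|\omega|\ge1$.

Next take $\theta_2:=3/(2\gamma)<\kappa$, choose $\tau$ so large that $b(\theta_2,\tau)>0$, and let $c=c_1L^{\theta_2-\theta_1}$. Since $cL^{\kappa-\theta_2}=c_1L^{\kappa-\theta_1}\to\infty$ as $L\to\infty$, condition \eqref{barrier} holds for $\theta_2$ and large $L$. Hence $\Phi_+\ge c|\omega|^{-\theta_2}$ for $|\omega|\ge L$. This gives $P(z)\ge c'z^{3/2}$ for small $z>0$ and some $c'>0$, contradicting \eqref{quad}.

So $\Phi_+\equiv0$, and in the same way, $\Phi_-\equiv0$. The superharmonic functions $\phi-C|x|^2/(2d)$ and $-C|x|^2/(2d)$ thus agree almost everywhere, and therefore everywhere. This shows that $\phi$ is constant.
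\qed

\end{document}
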